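# An Exact Condition for the Optimality of Threshold Policies for Proactive ICU Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grand-Clément, Chan, Goyal and Escobar gave a sufficient condition under which the optimal nominal and robust policies for transferring one isolated patient to the Intensive Care Unit (ICU) are threshold policies. We let the patient interact with the rest of the hospital, modeled as an arbitrary finite robust Markov Decision Process (MDP) in which the net value of each patient outcome stays in a prescribed interval. For any compact set of transition matrices, we give a *necessary and sufficient* condition for an adaptive threshold policy to be optimal in every such hospital. The condition is strictly weaker than the earlier assumptions and than stochastic monotonicity. For a known matrix and a fixed discount factor it can be decided in polynomial time. As an application, we give conditions under which it is exactly optimal to transfer the sickest patients first when many patients compete for a limited number of beds.

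## 1. Introduction.

A ward patient who is moved to the ICU early may avoid a dangerous deterioration, but takes a bed that someone else may need. The simplest way to manage this trade-off is to transfer the patient once a severity score reaches a threshold.

Grand-Clément, Chan, Goyal and Escobar (2020), henceforth GCGE, justify such rules in a single-patient MDP. They prove that a threshold policy is optimal for a known transition matrix (their Theorem 3.4) and for a factor matrix uncertainty set (Theorem 4.4). They also prove that the robust threshold is at most the nominal one (Theorem 4.5).

These theorems have two restrictions. First, the main assumption forces the probability of staying in the ward to decrease geometrically with the score. Second, the patient is isolated: a transfer is always possible and always has the same value. GCGE treat their $N$-patient MDP through a Lagrangian relaxation, and they leave open the theory of thresholds that adapt to the state of the ICU.

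We remove both restrictions. Our contributions are the following.

**An exact condition.** We associate with the patient's parameters an $(n+1)\times(n+1)$ matrix $\boldsymbol A$, where $n$ is the number of scores. Adaptive threshold policies are optimal in every hospital if and only if $\boldsymbol A$ satisfies one inequality for each pair of scores (Theorem 3.4).

**Verifying the condition.** A system of linear inequalities implies the condition, and covers both the assumptions of GCGE and stochastic monotonicity (Corollary 3.7). We also give an exact test, polynomial for a fixed discount factor (Theorem 3.9). If only uncontrolled hospitals are allowed, the same question is coNP-hard (Proposition 3.10).

**Robustness.** More uncertainty about the patient can only lower the threshold, in every state of the hospital (Theorem 4.1). We give conditions under which a single matrix is the worst case for all hospitals (Theorem 4.2). The three theorems of GCGE follow by taking a hospital with one state.

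**Many patients.** Under our condition, transferring the sickest patients first is optimal in the $N$-patient MDP itself. This remains true with arrivals, finitely many beds and demand-driven discharges (Theorem 5.2).

Section 2 presents the model and Section 3 proves the exact condition. Sections 4 and 5 treat robustness and the $N$-patient MDP. Technical proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n\}$, and $\boldsymbol 1$ is the all-ones vector. Inequalities, maxima and infima of vectors are componentwise. Row $i$ of a matrix $\boldsymbol T$ is $\boldsymbol T_i$.

### 1.1. Related work.

**Threshold policies for one patient.** The classical sufficient condition is stochastic monotonicity of the transition matrix (Derman 1963), used for transplantation timing by Alagoz et al. (2004). Christensen and Irle (2017) give a general sufficient criterion for a single stopping problem. Such results are often proved by showing that the Bellman operator preserves a class of functions (Smith and McCardle 2002). We determine exactly which value vectors can occur.

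**Robust MDPs.** We use robust dynamic programming (Iyengar 2005, Nilim and El Ghaoui 2005). Factor matrix sets are due to Goh et al. (2018) and Goyal and Grand-Clément (2018). Grand-Clément, Si and Wang (2024) show that they are equivalent to their rectangular extensions. Kaufman, Schaefer and Roberts (2017) show that ambiguity leads to earlier therapy, and Theorem 4.1 carries this comparison over to our model.

**Shared resources.** Interchange arguments give worst-first rules for parallel machines with monotone deterioration (Childress and Durango-Cohen 2005), and we use such an argument in Section 5. Ayer et al. (2019) study index policies for treatment under a capacity constraint. We are not aware of an earlier necessary and sufficient condition of the kind proved here.

**Simulation metrics.** The construction of $\boldsymbol A$ is modeled on simulation and bisimulation metrics (Desharnais et al. 2004, Ferns et al. 2004, de Alfaro et al. 2008). These metrics are fixed points, and they equal the largest difference of values over a logic containing maxima and minima. We adapt this idea, with the manager supplying the maxima and nature the minima.

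## 2. Hospital model and transfer policies.

### 2.1. Patient dynamics.

The patient is modeled as in GCGE. There are scores $i\in[n]$, larger scores being more severe, and exits $E=\{CR,RL,D\}$ for crash, recovery and death. A patient kept in the ward earns $r_W$ and moves according to a row-stochastic matrix $\boldsymbol T\in\mathbb R^{n\times(n+3)}$. The matrix belongs to a nonempty compact set $\mathcal U$, and the discount factor is $\lambda\in(0,1)$.

In GCGE, exit $e$ is worth $r_e$ and a transfer is worth $s=r_W+\lambda r_{PT}$. Put
$$\bar s=r_W+\lambda r_{RL},\qquad q_i(\boldsymbol T)=\sum_{j\in[n]}T_{ij},\qquad out_i(\boldsymbol T)=\sum_{e\in E}T_{ie}r_e .$$
They take nonnegative rewards, with $r_{RL}$ the largest terminal reward and $r_W/(1-\lambda)\le\bar s$. Their main assumption is that $out_i\ge out_{i+1}$ and $s\,q_i\ge\bar s\,q_{i+1}$. For the rewards of their experiments $s/\bar s<0.765$, so this requires $q_{10}<0.09$. They remark that the sum of the two inequalities is enough:
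$$s\,q_i(\boldsymbol T)+out_i(\boldsymbol T)\ \ge\ \bar s\,q_{i+1}(\boldsymbol T)+out_{i+1}(\boldsymbol T),\qquad i\in[n-1].\tag{2.1}$$

### 2.2. The rest of the hospital.

A *hospital* has a finite state space $Z$, which may record the occupied beds and the scores of other patients. In state $z$ the manager chooses an action $u$ from a finite set, such as which other patients to transfer. Nature then chooses a scenario $\omega$ from a nonempty set $\Omega(z,u)$. The scenario determines a uniformly bounded reward $\rho_\omega$ and a distribution $P_\omega$ of the next state. Without our patient, the value $J$ solves
$$J(z)=\max_u\ \inf_{\omega\in\Omega(z,u)}\{\rho_\omega+\lambda P_\omega J\}.\tag{2.2}$$

While the patient is in the ward, nature also chooses a matrix in a set $\mathcal U_\omega$. Given these choices, the patient and the hospital move independently. Nature observes the score and the decisions, and chooses anew in each period. We consider two models:

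- *Free uncertainty:* $\mathcal U_\omega=\mathcal U$ for all $\omega$.
- *Coupled uncertainty:* $\mathcal U_\omega=\{\boldsymbol T_\omega\}$ with $\boldsymbol T_\omega\in\mathcal U$. This arises when one matrix drives all patients.

Let $\mathcal F$ be the family of allowed sets, that is, $\{\mathcal U\}$ or $\{\{\boldsymbol T\}:\boldsymbol T\in\mathcal U\}$. A free hospital is also a coupled one, because the matrix can be made part of the scenario. The models agree in the nominal case $\mathcal U=\{\boldsymbol T^0\}$. Unless stated otherwise, each result holds for each model.

**Net values.** If the patient is transferred in state $z$, the total remaining reward is $J(z)+\sigma(z)$. If the patient reaches exit $e$ as the hospital reaches $z$, it is $J(z)+\eta_e(z)$. Thus $\sigma$ and $\eta_e$ are the patient's rewards net of the cost imposed on everyone else. We fix intervals and require of every hospital that
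$$\sigma(z)\in[a,b],\qquad \eta_e(z)\in[a_e,b_e]\quad(e\in E).$$
The endpoints are finite, except that $a=-\infty$ is allowed. The value $\sigma(z)=-\infty$ means that no transfer is possible. From now on, $\sigma$ and $\boldsymbol\eta$ always range over these intervals. The single-patient MDP of GCGE has one hospital state, $\rho=0$, $a=b=s$ and $a_e=b_e=r_e$.

**Bellman equation.** For $\boldsymbol c\in\mathbb R^{[n]_0}$ and $\boldsymbol h\in\mathbb R^{n+3}$, define
$$g(\boldsymbol c,\sigma,\boldsymbol\eta)=\big(\max\{c_1,\sigma\},\dots,\max\{c_n,\sigma\},\boldsymbol\eta\big)\in\mathbb R^{n+3},$$
$$F^{\mathcal W}_0(\boldsymbol h)=0,\qquad F^{\mathcal W}_i(\boldsymbol h)=r_W+\lambda\min_{\boldsymbol T\in\mathcal W}\boldsymbol T_i\boldsymbol h\quad(i\in[n]).$$
We write $F^{\boldsymbol T}$ when $\mathcal W=\{\boldsymbol T\}$.

Let $J(z)+c_i(z)$ be the optimal value when a patient with score $i$ is kept for the current period. We call $c_i(z)$ the *keep value*. The index $0$ stands for an absent patient, and $c_0(z)=0$. The robust Bellman equation reads
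$$
\begin{aligned}
\boldsymbol G(z,u)&=\inf_{\omega\in\Omega(z,u)}\Big\{(\rho_\omega+\lambda P_\omega J)\boldsymbol 1+F^{\mathcal U_\omega}\Big(\sum_{z'}P_\omega(z')\,g\big(\boldsymbol c(z'),\sigma(z'),\boldsymbol\eta(z')\big)\Big)\Big\},\\
\boldsymbol c(z)&=\max_u\boldsymbol G(z,u)-J(z)\boldsymbol 1 .
\end{aligned}\tag{2.3}
$$
Its coordinate $0$ is (2.2). The right-hand side is a monotone $\lambda$-contraction in $(\boldsymbol c(z))_{z\in Z}$ for the sup norm, so the solution is unique. By robust dynamic programming, a stationary deterministic policy is optimal from every state exactly when it is greedy. In particular, a transfer is optimal at $(z,i)$ if and only if $c_i(z)\le\sigma(z)$, and keeping is optimal if and only if $c_i(z)\ge\sigma(z)$.

### 2.3. Transfer policies.

An adaptive *threshold policy* transfers the patient at $(z,i)$ if and only if $i\ge\tau(z)$, for some map $\tau:Z\to[n+1]$. An optimal threshold policy exists if and only if
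$$\text{there are no } z\in Z\text{ and } 1\le i<j\le n\text{ with } c_i(z)<\sigma(z)<c_j(z).\tag{2.4}$$
Necessity is clear. If (2.4) holds, the smallest optimal threshold is
$$\tau(z)=1+\max\{j\in[n]:c_j(z)>\sigma(z)\},\qquad\max\emptyset=0.\tag{2.5}$$

## 3. Structure of optimal policies.

### 3.1. The set of possible keep values.

Let $S$ be a nonempty bounded set of vectors $\boldsymbol c\in\mathbb R^{[n]_0}$ with $c_0=0$. Its *gap matrix* and its *hull* are
$$\Gamma(S)_{xy}=\sup_{\boldsymbol c\in S}(c_x-c_y),\qquad\langle S\rangle=\{\boldsymbol c:\ c_0=0,\ c_x-c_y\le\Gamma(S)_{xy}\ \ \forall x,y\in[n]_0\}.$$
We call $S$ a *difference polytope* if $S=\langle S\rangle$. Gap matrices have zero diagonal and satisfy the triangle inequality.

We will repeatedly use an elementary *closure property*. The solutions of a system of inequalities $f_x-f_y\le B_{xy}$ are closed under adding multiples of $\boldsymbol 1$, under convex combinations, and under finite-valued infima and suprema.

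For a difference polytope $\mathcal P$, define
$$K(\mathcal P)=\operatorname{conv}\{g(\boldsymbol c,\sigma,\boldsymbol\eta):\boldsymbol c\in\mathcal P,\ \sigma,\ \boldsymbol\eta\},\qquad
\Phi(\mathcal P)=\big\langle\{F^{\mathcal W}(\boldsymbol h):\mathcal W\in\mathcal F,\ \boldsymbol h\in K(\mathcal P)\}\big\rangle .$$
The set $K(\mathcal P)$ is compact even if $a=-\infty$, since all sufficiently small $\sigma$ give the same vector.

**Lemma 3.1.** *The map $\Phi$ preserves inclusion and is a $\lambda$-contraction for the complete metric $\|\Gamma(\mathcal P)-\Gamma(\mathcal P')\|_\infty$. Hence its iterates converge to a unique fixed point $\mathcal P^*$.*

The proof is in Appendix A. We write
$$\boldsymbol A=\Gamma(\mathcal P^*),\qquad K^*=K(\mathcal P^*).$$
These objects depend only on $\mathcal F$, $\lambda$, $r_W$ and the intervals. To bound them, let
$$\underline c=\min_{i\in[n],\,\boldsymbol T\in\mathcal U}\frac{r_W+\lambda\sum_eT_{ie}a_e}{1-\lambda q_i(\boldsymbol T)},\qquad
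\overline c=\max_{i\in[n],\,\boldsymbol T\in\mathcal U}\frac{r_W+\lambda\sum_eT_{ie}b_e}{1-\lambda q_i(\boldsymbol T)}.$$

**Lemma 3.2.** *Let $M$ be a nonempty set defined by $c_0=0$ and inequalities of the form $c_x-c_y\le B_{xy}$. Suppose that $F^{\boldsymbol T}(g(\boldsymbol c,\sigma,\boldsymbol\eta))\in M$ for all $\boldsymbol c\in M$, $\boldsymbol T\in\mathcal U$, $\sigma$ and $\boldsymbol\eta$. Then $\mathcal P^*\subseteq M$. In particular, $\underline c\le c_i\le\max\{b,\overline c\}$ for all $\boldsymbol c\in\mathcal P^*$ and $i\in[n]$.*

*Proof.* Each $F^{\boldsymbol T}$ is affine, and $F^{\mathcal W}=\min_{\boldsymbol T\in\mathcal W}F^{\boldsymbol T}$. By the closure property, $\mathcal P\subseteq M$ therefore implies $\Phi(\mathcal P)\subseteq M$. Iterate from a single point of $M$ and pass to the limit.

The stated bounds define such a set $M$. Indeed, $r_W+\lambda(q_i\underline c+\sum_eT_{ie}a_e)\ge\underline c$, and $r_W+\lambda(q_it+\sum_eT_{ie}b_e)\le t$ for every $t\ge\overline c$. ∎

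The next theorem says that $\mathcal P^*$ is exactly the set of vectors of keep values that occur in hospitals.

**Theorem 3.3.**

1. *In every hospital, $\boldsymbol c(z)\in\mathcal P^*$ and $\boldsymbol G(z,u)-G_0(z,u)\boldsymbol 1\in\mathcal P^*$ for all $z$ and $u$.*
2. *For every $\boldsymbol c^\circ\in\mathcal P^*$ and $\sigma^\circ\in[a,b]$, some hospital has a state $z$ with $\boldsymbol c(z)=\boldsymbol c^\circ$ and $\sigma(z)=\sigma^\circ$. It has at most $(n+4)(n+1)^2+1$ states, $n+1$ actions per state, and $n+1$ scenarios per action.*

*Proof.* 1. Insert arbitrary vectors $\boldsymbol c(z')\in\mathcal P^*$ in the right-hand side of (2.3). The argument of $F^{\mathcal U_\omega}$ lies in $K^*$, so its image lies in $\Phi(\mathcal P^*)=\mathcal P^*$. By the closure property, $\boldsymbol G(z,u)$ and the updated $\boldsymbol c(z)$ satisfy all the inequalities $f_x-f_y\le A_{xy}$. Coordinate $0$ of the update vanishes by (2.2). The contraction thus maps the closed set $(\mathcal P^*)^Z$ into itself, so its fixed point lies in that set. Both claims follow.

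2. Since $\Phi(\mathcal P^*)=\mathcal P^*$, compactness gives, for each pair $x,y\in[n]_0$, a set $\mathcal W^{xy}\in\mathcal F$ and a vector $\boldsymbol h^{xy}\in K^*$ such that
$$\boldsymbol f^{xy}:=F^{\mathcal W^{xy}}(\boldsymbol h^{xy})\quad\text{satisfies}\quad f^{xy}_x-f^{xy}_y=A_{xy}.$$
As in the lattice form of the Stone–Weierstrass theorem, every $\boldsymbol c\in\mathcal P^*$ satisfies
$$\boldsymbol c=\max_{x\in[n]_0}\ \min_{y\in[n]_0}\big\{\boldsymbol f^{xy}+(c_x-f^{xy}_x)\boldsymbol 1\big\}.\tag{3.1}$$
To check this, fix a coordinate $w$. For $x=w$, every term of the minimum equals $c_w$. For any $x$, the term $y=w$ equals $c_x-A_{xw}\le c_w$.

By Carathéodory's theorem, each $\boldsymbol h^{xy}$ is a convex combination of at most $n+4$ vectors $g(\boldsymbol c,\sigma,\boldsymbol\eta)$ with $\boldsymbol c\in\mathcal P^*$. Let $Z$ consist of all the triples $(\boldsymbol c,\sigma,\boldsymbol\eta)$ used, together with $(\boldsymbol c^\circ,\sigma^\circ,\boldsymbol\eta^\circ)$ for an arbitrary $\boldsymbol\eta^\circ$. The weights of the combination for $\boldsymbol h^{xy}$ form a distribution $P^{xy}$ on $Z$.

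In state $z=(\boldsymbol c,\sigma,\boldsymbol\eta)$, let the net values be $\sigma$ and $\boldsymbol\eta$. The manager chooses $x\in[n]_0$ and nature chooses $y\in[n]_0$. The resulting scenario has
$$\rho_\omega=c_x-f^{xy}_x,\qquad P_\omega=P^{xy},\qquad\mathcal U_\omega=\mathcal W^{xy}.$$
Coordinate $0$ of (3.1) shows that $J=0$ solves (2.2).

Now take the first component of each state as its candidate vector of keep values. The argument of $F^{\mathcal U_\omega}$ in (2.3) becomes $\boldsymbol h^{xy}$, so (2.3) reduces to (3.1). By uniqueness, the candidates are the true keep values. ∎

### 3.2. An exact condition for threshold policies.

We can now prove our main result.

**Theorem 3.4.** *Every hospital has an optimal threshold policy if and only if*
$$\min\{A_{ji},\ \ A_{j0}-a,\ \ b+A_{0i}\}\le0\qquad\text{for all }1\le i<j\le n.\tag{3.2}$$
*If (3.2) fails for a pair $i<j$, some hospital of the size given in Theorem 3.3 has a state in which a transfer is strictly optimal at score $i$ and strictly suboptimal at score $j$.*

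By Theorem 3.3, the three alternatives in (3.2) have a direct meaning. Either keeping score $j$ is never better than keeping score $i$, or score $j$ may always be transferred, or score $i$ may always be kept.

*Proof.* Suppose that $c_i(z)<\sigma(z)<c_j(z)$ in some hospital, with $i<j$. Since $\boldsymbol c(z)\in\mathcal P^*$,
$$A_{ji}\ge c_j(z)-c_i(z)>0,\qquad A_{j0}\ge c_j(z)>a,\qquad -A_{0i}\le c_i(z)<b.$$
So (3.2) fails. Thus (3.2) implies (2.4).

Conversely, suppose that the three terms are positive for some $i<j$. The interval $(-A_{0i},A_{j0})$ is nonempty, because $A_{j0}+A_{0i}\ge A_{ji}>0$. It meets $[a,b]$, because $A_{j0}>a$ and $-A_{0i}<b$. Choose $\sigma$ in the intersection and $0<\varepsilon<\min\{A_{ji},A_{j0}-\sigma\}$, and set
$$c_w=\max\{\sigma+\varepsilon-A_{jw},\ -A_{0w}\},\qquad w\in[n]_0.$$
The triangle inequality and the closure property give $c_x-c_y\le A_{xy}$ for all $x,y$. Also $c_0=0$, so $\boldsymbol c\in\mathcal P^*$. By construction, $c_i<\sigma<c_j$. Theorem 3.3 realizes $(\boldsymbol c,\sigma)$ in a hospital, which therefore violates (2.4). ∎

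### 3.3. An explicit sufficient condition.

Let $L=\max\{a,\underline c\}$ and $H=\max\{b,\overline c\}$, so that $L\le H$. By Lemma 3.2, the net value $\max\{c_i(z),\sigma(z)\}$ of a ward patient always lies in $[L,H]$.

**Assumption 3.5.** *For all $\boldsymbol T\in\mathcal U$, $i\in[n-1]$ and $k\in[n]_0$, the vector $\boldsymbol\Delta=\boldsymbol T_i-\boldsymbol T_{i+1}$ satisfies*
$$H\sum_{j=1}^{k}\Delta_j+L\sum_{j=k+1}^{n}\Delta_j+\sum_{e\in E}\min\{a_e\Delta_e,\ b_e\Delta_e\}\ge0.\tag{3.3}$$

In words, score $i$ has better prospects than score $i+1$ whenever the first $k$ scores are worth $H$ and the others are worth $L$. For a polyhedral $\mathcal U$, this can be checked by linear programming.

**Proposition 3.6.** *Under Assumption 3.5, in both models of uncertainty, $A_{ji}\le0$ for all $1\le i<j\le n$. In particular, (3.2) holds.*

*Proof.* Let $M=\{\boldsymbol c:c_0=0,\ H\ge c_1\ge\dots\ge c_n\ge\underline c\}$. For $\boldsymbol c\in M$, the vector $\boldsymbol h=g(\boldsymbol c,\sigma,\boldsymbol\eta)$ satisfies $H\ge h_1\ge\dots\ge h_n\ge L$. Hence $(h_1,\dots,h_n)$ is a convex combination of the $n+1$ vectors $(H,\dots,H,L,\dots,L)$, and (3.3) gives $\boldsymbol T_i\boldsymbol h\ge\boldsymbol T_{i+1}\boldsymbol h$. The bounds $\underline c$ and $H$ are preserved as in Lemma 3.2. That lemma then gives $\mathcal P^*\subseteq M$. ∎

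We say that the outcomes are *ranked* if $a_{RL}\ge H$, $L\ge b_{CR}$ and $a_{CR}\ge b_D$.

**Corollary 3.7.** *Assumption 3.5 holds, so every hospital has an optimal threshold policy, in each of the following cases.*

1. *The rewards are as in GCGE, every $\boldsymbol T\in\mathcal U$ satisfies (2.1), $a_e=b_e=r_e$ for all $e$, and $s\le a\le b\le\bar s$.*
2. *The outcomes are ranked and every $\boldsymbol T\in\mathcal U$ is stochastically monotone. That is, the partial sums of each $\boldsymbol T_i-\boldsymbol T_{i+1}$ in the order $RL,1,\dots,n,CR,D$ are nonnegative.*

*Proof.* 1. The inequality $r_W/(1-\lambda)\le\bar s$ is equivalent to $\bar s\le r_{RL}$. Hence
$$r_W+\lambda\,out_i\le\bar s-\lambda q_ir_{RL}\le(1-\lambda q_i)\bar s,$$
so $\overline c\le\bar s$ and $s\le L\le H\le\bar s$. The left-hand side of (3.3) is then at least $s q_i-\bar s q_{i+1}+out_i-out_{i+1}$, which is nonnegative by (2.1).

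2. The left-hand side of (3.3) is the scalar product of $\boldsymbol\Delta$ with a vector that is nonincreasing in the stated order. The entries of $\boldsymbol\Delta$ sum to zero, so summation by parts shows that this product is nonnegative. ∎

**Remark 3.8 (The exact condition is strictly weaker).** Take $n=2$, $r_W=0$, $\eta_{RL}=1$, $\eta_{CR}=\eta_D=0$, $a=-\infty$ and $b>0$. Each score moves to the other score with probability $p\in(0,1)$. Otherwise score $1$ recovers and score $2$ dies. Then
$$F_1^{\boldsymbol T}(\boldsymbol h)-F_2^{\boldsymbol T}(\boldsymbol h)=\lambda\big(1-p-p(h_1-h_2)\big).$$
Lemma 3.2 applies to $M=\{c_0=0,\ 0\le c_1-c_2\le1-p\}$, so (3.2) holds for every $p$. On the other hand, $L=0$ and (3.3) with $k=1$ reads $1-p\ge pH$. This fails for $p>1/(1+b)$.

### 3.4. Verifying the exact condition.

**Theorem 3.9.** *Suppose that the uncertainty is coupled, the data are rational, and $\mathcal U$ is the convex hull of a given finite list of matrices. Then (3.2) can be decided exactly in time polynomial in the input length and $1/(1-\lambda)$.*

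This includes the nominal case. A positive answer also applies to free hospitals, since they are coupled hospitals. Evaluating $\Phi$ requires maximizing a nonconcave function, and Appendix B reduces this to submodular minimization.

One might prefer to test only *passive* hospitals, which have one action and one scenario per state and are thus Markov chains. Condition (3.2) is sufficient for these. Unless P = NP, however, this smaller class has no exact polynomial-time test.

**Proposition 3.10.** *Deciding whether every passive hospital has an optimal threshold policy is coNP-hard, even for a single matrix and $\lambda=1/2$.*

The proof is in Appendix C.

## 4. Robustness analysis.

We first vary the uncertainty about the patient while holding the rest of the hospital fixed.

**Theorem 4.1.** *Suppose that (3.2) holds for coupled uncertainty, as it does under Assumption 3.5. Let $\mathcal U'\subseteq\mathcal U$ be nonempty and compact. In any free hospital, the thresholds $\tau$ and $\tau'$ given by (2.5) for $\mathcal U$ and $\mathcal U'$ are optimal, and $\tau(z)\le\tau'(z)$ for all $z$.*

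*Proof.* Both problems are coupled hospitals for $\mathcal U$, so optimality follows from Theorem 3.4. They share $J$, $\sigma$ and $\boldsymbol\eta$, and $F^{\mathcal U}\le F^{\mathcal U'}$. Monotonicity of (2.3) gives $\boldsymbol c(z)\le\boldsymbol c'(z)$, and (2.5) gives the claim. ∎

The choice $\mathcal U'=\{\boldsymbol T^0\}$ compares the robust and nominal thresholds.

We next consider a matrix that is unknown but constant over time. Let $R(\pi,\boldsymbol T)$ be the value of policy $\pi$, from any given initial state, when the patient always follows $\boldsymbol T$. Call $\boldsymbol T^*\in\mathcal U$ *least favorable* if
$$\boldsymbol T^*\boldsymbol h\le\boldsymbol T\boldsymbol h\qquad\text{for all }\boldsymbol T\in\mathcal U,\ \boldsymbol h\in K^*,$$
where $K^*$ is computed for free uncertainty.

A *factor matrix set* consists of the matrices with rows $\boldsymbol T_i=\sum_\ell\phi_{i\ell}\boldsymbol w_\ell$. Here the $\phi_{i\ell}$ are fixed convex weights, and each $\boldsymbol w_\ell$ ranges independently over a compact set $\mathcal W^\ell$ of probability vectors.

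**Theorem 4.2.** *If $\boldsymbol T^*$ is least favorable, then in every free hospital an optimal robust policy $\pi^*$ satisfies*
$$R(\pi,\boldsymbol T^*)\le R(\pi^*,\boldsymbol T^*)\le R(\pi^*,\boldsymbol T)\qquad\text{for all policies }\pi\text{ and all }\boldsymbol T\in\mathcal U.\tag{4.1}$$
*A factor matrix set has a least favorable matrix in each of the following cases.*

1. *$a=b$ and $a_e=b_e$ for all $e$.*
2. *Assumption 3.5 holds, the outcomes are ranked, and each $\mathcal W^\ell$ is the intersection of a box with the simplex.*

*Proof.* By Theorem 3.3, equation (2.3) evaluates $F^{\mathcal U}$ only on $K^*$, where it equals $F^{\boldsymbol T^*}$. So the robust value is the optimal value for $\boldsymbol T^*$. The policy $\pi^*$ guarantees this value against every strategy of nature, including constant ones. This proves (4.1).

For a factor matrix set, it suffices to find in each $\mathcal W^\ell$ one vector that minimizes $\boldsymbol w\cdot\boldsymbol h$ for all $\boldsymbol h\in K^*$.

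In case 1, $\Phi$ maps single points to single points. Hence $\mathcal P^*$ and $K^*$ are single points, and compactness provides the minimizer.

In case 2, the proof of Proposition 3.6 shows that every $\boldsymbol h\in K^*$ is nonincreasing in the order $RL,1,\dots,n,CR,D$. Start from the lower bounds of the box, taken nonnegative. Assign the remaining mass in the reverse order, filling each coordinate up to its upper bound. The resulting vector maximizes the mass of every final segment of the order. By summation by parts, it is the required minimizer. ∎

For a hospital with one state, Corollary 3.7, Theorem 4.1 and case 1 give Theorems 3.4, 4.4 and 4.5 of GCGE, the last for a nominal matrix in $\mathcal U$. The three uncertainty sets in their experiments have the box form of case 2.

## 5. The $N$-patient MDP.

### 5.1. Model.

There are $N$ patients and $C$ beds. A state $(k,\boldsymbol i)$ records the number $k\le C$ of occupied beds and a status $i_\ell\in[n]\cup\{0,*\}$ for each patient. Status $0$ means that the patient has left the ward. Status $*$ means that the patient has not yet arrived, and its next status is drawn from a fixed distribution on $[n]\cup\{*\}$.

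Each period proceeds as follows.

1. The manager transfers a set $S$ of ward patients with $|S|\le\min\{m,C-k\}$ and earns $s$ for each. We write $\boldsymbol i^S$ for the vector with their statuses set to $0$.
2. Nature chooses a matrix in $\mathcal U$ for each patient (free uncertainty) or one for all of them (coupled uncertainty). The patients then move independently.
3. Each occupied bed is released independently with probability $\mu$. Crashed patients request beds, as does an independent random number of direct admissions with finite mean.

Let $Y$ be the number of beds still occupied plus the number of requests. Each of the $(Y-C)^+$ demand-driven discharges costs $\kappa\ge0$. If $X$ is the total reward of the exits, the Bellman equation is
$$
\begin{aligned}
V(k,\boldsymbol i)&=\max_S\big\{s|S|+Q(k+|S|,\boldsymbol i^S)\big\},\\
Q(k,\boldsymbol i)&=r_W\,|\{\ell:i_\ell\in[n]\}|+\lambda\min_{\text{nature}}\mathbb E\big[X+\widehat V(Y,\boldsymbol i')\big],\\
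\widehat V(Y,\boldsymbol i)&=V(\min\{Y,C\},\boldsymbol i)-\kappa(Y-C)^+ .
\end{aligned}\tag{5.1}
$$
The $N$-patient MDP of GCGE is obtained by deleting the beds and the arrivals, keeping only $|S|\le m$.

### 5.2. Optimality of transferring the sickest patients first.

Define
$$\beta=\max\Big\{\kappa,\ \max_{i\in[n],\,\boldsymbol T\in\mathcal U}\frac{s(1-\lambda q_i(\boldsymbol T))-r_W-\lambda\,out_i(\boldsymbol T)}{1-\lambda q_i(\boldsymbol T)-\lambda T_{i,CR}}\Big\},$$
and take $\beta=0$ in the model without beds. This number bounds the cost of occupying one more bed. We use the intervals
$$[a,b]=[-\infty,s],\quad[a_{CR},b_{CR}]=[r_{CR}-\beta,\,r_{CR}],\quad a_{RL}=b_{RL}=r_{RL},\quad a_D=b_D=r_D.\tag{5.2}$$

**Lemma 5.1.** *The function $Q$ is nonincreasing in $k$. For each patient $\ell$, the beds and the other patients form a hospital with the intervals (5.2). Moreover,*
$$\big(Q(k,\boldsymbol i_{-\ell},j)-Q(k,\boldsymbol i_{-\ell},0)\big)_{j\in[n]_0}\in\mathcal P^*,\tag{5.3}$$
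*where the last argument is the status of patient $\ell$.*

The proof is in Appendix D.

**Theorem 5.2.** *Suppose that (3.2) holds for the intervals (5.2). Then the following statements hold for all $N$, $m$, $C$, $\mu$ and all arrival distributions.*

1. *Some optimal robust policy $\pi^*$ never transfers a patient while keeping a patient with a higher score.*
2. *If the uncertainty is free and $\boldsymbol T^*$ is least favorable, then (4.1) holds for the problem in which all patients follow one constant matrix.*

*Proof.* 1. Among the maximizers in (5.1), choose $S$ of smallest cardinality and, subject to this, of largest total score. Put $k'=k+|S|$. Suppose that $\ell\in S$ has score $i$ and that $\ell'\notin S$ has score $j>i$. Since $a=-\infty$, condition (3.2) gives $-A_{0i}\ge s$ or $A_{ji}\le0$.

In the first case, Lemma 5.1 yields
$$Q(k'-1,\boldsymbol i^{S\setminus\{\ell\}})\ge Q(k',\boldsymbol i^{S\setminus\{\ell\}})\ge Q(k',\boldsymbol i^S)+s.$$
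So $S\setminus\{\ell\}$ is also optimal, which contradicts minimality.

In the second case, let $S'=(S\setminus\{\ell\})\cup\{\ell'\}$. Up to a permutation, $\boldsymbol i^{S'}$ is $\boldsymbol i^S$ with one score $j$ replaced by $i$. The function $Q$ is symmetric in the patients, so (5.3) gives
$$Q(k',\boldsymbol i^{S'})-Q(k',\boldsymbol i^S)\ge-A_{ji}\ge0.$$
So $S'$ is optimal, with the same cardinality and a larger total score. This is again a contradiction.

2. Fix the matrices of all patients except one. By Lemma 5.1 and Theorem 3.3, the expected continuation value, as a function of that patient's next state, is a constant plus a vector of $K^*$. Replacing that patient's matrix by $\boldsymbol T^*$ therefore cannot increase the expectation.

Making this replacement for each patient in turn shows that $(\boldsymbol T^*,\dots,\boldsymbol T^*)$ attains every minimum in (5.1). Thus $V$ is the nominal optimal value for $\boldsymbol T^*$, and (4.1) follows as in Theorem 4.2. ∎

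The manager therefore only has to decide how many patients to transfer. GCGE use single-patient worst-case matrices as candidates for the worst case of the hospital. Under the hypotheses of Theorem 4.2, case 2, the matrix constructed there is an exact worst case for model (5.1).

**Remark 5.3 (The single-patient assumptions are not enough).** Let $n=3$, $r_W=r_{CR}=r_D=0$ and $r_{PT}=r_{RL}=1$, with deterministic transitions $2\to1\to3\to D$. The inequalities of Section 2.1 all hold. Consider the model without beds, with $m=1$ and scores $(1,1,2)$. Transferring a score-$1$ patient first yields $\lambda+\lambda^2+\lambda^3$. Transferring the score-$2$ patient first, or nobody, yields at most $\lambda+\lambda^2$.

## 6. Conclusions and Discussion.

We have characterized the patient dynamics for which threshold transfers are optimal however the rest of the hospital behaves. The characterization contains the nominal and robust single-patient theorems of GCGE. It also gives exact structural results for a capacity-constrained system that they studied through a relaxation.

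The results have limits. Condition (3.2) is necessary for the whole class of hospitals with the given intervals, and one particular hospital may have an optimal threshold policy without it. For general $\mathcal U$, nature may change the matrix in each period, and our statements about a constant matrix need a least favorable one. The exact test covers nominal and coupled uncertainty only.

Two extensions would be useful in practice. One is to find conditions under which $\tau(z)$ is monotone in the ICU occupancy. The other is to allow ICU stays that depend on the score at transfer.

## Appendix A. Proof of Lemma 3.1.

Preservation of inclusion is immediate from the definitions.

**Completeness.** Let $\boldsymbol B$ be a real matrix with zero diagonal that satisfies the triangle inequality. For each $x$, the vector $(B_{x0}-B_{xw})_w$ belongs to $\{\boldsymbol c:c_0=0,\ c_w-c_{w'}\le B_{ww'}\}$ and has $c_x-c_y=B_{xy}$ for all $y$. Hence $\Gamma$ is a bijection between difference polytopes and such matrices. These matrices form a closed set, so the metric is complete.

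**Contraction.** Let $\mathcal P,\mathcal P'$ have gap matrices $\boldsymbol B,\boldsymbol B'$ at distance $\varepsilon$. For $\boldsymbol c\in\mathcal P$, form the usual Lipschitz envelope
$$f_x=\min_y(c_y+B'_{xy}).$$
The triangle inequality gives $f_x-f_y\le B'_{xy}$. We also have $\boldsymbol c-\varepsilon\boldsymbol 1\le\boldsymbol f\le\boldsymbol c$. Thus $\boldsymbol c'=\boldsymbol f-f_0\boldsymbol 1$ lies in $\mathcal P'$, and all entries of $\boldsymbol c-\boldsymbol c'$ lie in $[f_0,f_0+\varepsilon]$. This interval contains $0$, so it also contains all entries of $g(\boldsymbol c,\sigma,\boldsymbol\eta)-g(\boldsymbol c',\sigma,\boldsymbol\eta)$.

By averaging, for each $\boldsymbol h\in K(\mathcal P)$ there are $\boldsymbol h'\in K(\mathcal P')$ and $t\in[-\varepsilon,0]$ such that all entries of $\boldsymbol h-\boldsymbol h'$ lie in $[t,t+\varepsilon]$. All entries of $F^{\mathcal W}(\boldsymbol h)-F^{\mathcal W}(\boldsymbol h')$, including entry $0$, then lie in $[\lambda t,\lambda t+\lambda\varepsilon]$. Therefore
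$$\Gamma(\Phi(\mathcal P))_{xy}\le\Gamma(\Phi(\mathcal P'))_{xy}+\lambda\varepsilon .$$
Exchanging $\mathcal P$ and $\mathcal P'$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.9.

To compute $\boldsymbol A$ we may assume that $a$ is finite. Indeed, by Lemma 3.2, replacing $a=-\infty$ by a rational number below $\min\{b,\underline c\}$ leaves $K(\mathcal P^*)$ unchanged, and hence also the fixed point.

**Step 1: evaluating $\Phi$.** Let $\mathcal P$ be given by $c_0=0$ and rational inequalities $c_x-c_y\le B_{xy}$. The difference $F^{\boldsymbol T}_x(\boldsymbol h)-F^{\boldsymbol T}_y(\boldsymbol h)$ is affine in $\boldsymbol T$ and in $\boldsymbol h$ separately. It is therefore maximized at a listed matrix and at some $\boldsymbol h=g(\boldsymbol c,\sigma,\boldsymbol\eta)$. The maximization over $\boldsymbol\eta$ is immediate. It remains to maximize $\sum_iw_i\max\{c_i,\sigma\}$ for given weights $w_i$ of either sign.

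Put $v_x=c_x-\sigma$. The feasible set becomes
$$\Lambda=\{\boldsymbol v:\ v_x-v_y\le B_{xy},\ -b\le v_0\le-a\},$$
which is closed under maxima and minima. The objective becomes $\sum_iw_i(v_i^+-v_0)$. Let $I=\{i:w_i>0\}$. The optimum equals $\max_{S\subseteq I}\psi(S)$, where
$$\psi(S)=\max_{\boldsymbol v\in\Lambda}\Big\{\sum_{i\in S}w_iv_i+\sum_{i\in[n]\setminus I}w_iv_i^+-v_0\sum_{i\in[n]}w_i\Big\}.$$
Each $\psi(S)$ is the value of a linear program, since $w_i\le0$ outside $I$.

The function $\psi$ is supermodular, by the argument of Topkis (1978). Let $\boldsymbol v,\boldsymbol v'$ be optimal for $S,S'$. Use $\max\{\boldsymbol v,\boldsymbol v'\}$ for $S\cup S'$ and $\min\{\boldsymbol v,\boldsymbol v'\}$ for $S\cap S'$. The total contribution of a coordinate in exactly one of $S,S'$ cannot decrease, and that of every other coordinate is unchanged. Hence
$$\psi(S\cup S')+\psi(S\cap S')\ge\psi(S)+\psi(S').$$

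A rational submodular set function that can be evaluated in polynomial time can be minimized in polynomial time (Grötschel, Lovász and Schrijver 1988, Chapter 10). Applying this to $-\psi$ computes $\Gamma(\Phi(\mathcal P))$ in polynomial time.

**Step 2: $\boldsymbol A$ is rational with polynomial encoding length.** For each $(x,y)$, fix a maximizer from Step 1 for $\mathcal P=\mathcal P^*$. Record its listed matrix $\boldsymbol T^{xy}$ and its set $S^{xy}=\{i\in[n]:c_i\ge\sigma\}$.

Consider the problem of maximizing $\sum_{x,y}B_{xy}$ over $\boldsymbol B$ and triples $(\boldsymbol c^{xy},\sigma^{xy},\boldsymbol\eta^{xy})$, subject to the following constraints for every $(x,y)$:

- $\sigma^{xy}$ and $\boldsymbol\eta^{xy}$ lie in their intervals;
- $c^{xy}_0=0$, and $c^{xy}_w-c^{xy}_{w'}\le B_{ww'}$ for all $w,w'$;
- $c_i^{xy}\ge\sigma^{xy}$ for $i\in S^{xy}$, and $c_i^{xy}\le\sigma^{xy}$ for the other $i\in[n]$;
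- $B_{xy}\le(F_x^{\boldsymbol T^{xy}}-F_y^{\boldsymbol T^{xy}})\big(g(\boldsymbol c^{xy},\sigma^{xy},\boldsymbol\eta^{xy})\big)$.

The third constraint makes $g$ linear, so this is a linear program of polynomial size. It has a feasible point with $\boldsymbol B=\boldsymbol A$.

For any feasible $\boldsymbol B$, let $\mathcal P_B$ be the nonempty difference polytope defined by the second constraint. Then $\Gamma(\mathcal P_B)\le\boldsymbol B\le\Gamma(\Phi(\mathcal P_B))$, so $\mathcal P_B\subseteq\Phi(\mathcal P_B)$. By Lemma 3.1, the iterates of $\mathcal P_B$ increase to $\mathcal P^*$, and therefore $\boldsymbol B\le\boldsymbol A$. Every optimal solution thus has $\boldsymbol B=\boldsymbol A$. A solvable linear program has an optimal solution of polynomial encoding length, which proves the claim.

**Step 3: deciding the signs.** As for bisimulation metrics (Chen, van Breugel and Worrell 2012), a bound on the encoding length turns approximation into an exact method. By Step 2 there is a polynomially bounded integer $p$ such that $\|\boldsymbol A\|_\infty\le2^p$ and every nonzero finite term in (3.2) has absolute value at least $2^{-p}$.

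Iterate $\Phi$ from $\{\boldsymbol 0\}$, rounding each gap matrix up to multiples of $\varepsilon=(1-\lambda)2^{-p-3}$. Rounding moves the polytope by at most $\varepsilon$ in the metric of Lemma 3.1. After $t$ steps the error is at most $\lambda^t2^p+\varepsilon/(1-\lambda)$, and all numbers keep polynomial length. After $O(p/(1-\lambda))$ steps the error is at most $2^{-p-2}$. This determines the sign of each term in (3.2), including whether it is zero. ∎

## Appendix C. Proof of Proposition 3.10.

It is NP-hard to decide whether an integer linear recurrent sequence $(\xi_t)$ has a zero (Blondel and Portier 2002). Using Kronecker products, write
$$\nu_t:=\xi_t^2-1=\boldsymbol\alpha^\top\boldsymbol M^t\boldsymbol w$$
with integer data of polynomial size and dimension $d$. Deciding whether $\nu_t\ge0$ for all $t\ge0$ is therefore coNP-hard. We encode this sequence in a Markov chain by separating positive and negative parts, as in Akshay et al. (2015).

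Let $n=2d+2$, and define the transitions as follows.

| From | To scores $1,\dots,d$ | To scores $d+1,\dots,2d$ | To $CR$ | Remaining mass |
|---|---|---|---|---|
| $1,\dots,d$ | $\varepsilon\boldsymbol M^+$ | $\varepsilon\boldsymbol M^-$ | $\varepsilon\boldsymbol w^+$ | $RL$ |
| $d+1,\dots,2d$ | $\varepsilon\boldsymbol M^-$ | $\varepsilon\boldsymbol M^+$ | $\varepsilon\boldsymbol w^-$ | $RL$ |
| $n-1$ | $\varepsilon\boldsymbol\alpha^-$ | $\varepsilon\boldsymbol\alpha^+$ | $0$ | $D$ |
| $n$ | $\varepsilon\boldsymbol\alpha^+$ | $\varepsilon\boldsymbol\alpha^-$ | $0$ | $D$ |

Choose a rational $\varepsilon>0$ of polynomial length so that the remaining mass is at least $1/2$ in each row. Take $\lambda=1/2$, $r_W=0$, $[a,b]=[0,1/4]$, $\eta_{RL}=1$, $\eta_D=0$ and $\eta_{CR}\in[0,1]$.

All net values lie in $[0,1]$. Hence $c_i(z)\ge1/4\ge\sigma(z)$ for $i\le2d$, while $c_{n-1}(z)$ and $c_n(z)$ lie in $[0,1/4]$. Only the pair $(n-1,n)$ can violate (2.4), and no keep value depends on $\sigma$.

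Let $(z_t)$ be the Markov chain of a passive hospital, and put $f_i=c_{d+i}-c_i$ for $i\in[d]$. Equation (2.3) gives
$$\boldsymbol f(z_0)=\lambda\varepsilon\,\mathbb E\big[\boldsymbol M\boldsymbol f(z_1)+(1-\eta_{CR}(z_1))\boldsymbol w\big].$$
Since $\varepsilon\boldsymbol M$ has absolute row sums at most $1/2$, we may iterate this identity and obtain
$$c_{n-1}(z_0)-c_n(z_0)=\lambda\varepsilon\,\mathbb E[\boldsymbol\alpha^\top\boldsymbol f(z_1)]=\sum_{t\ge0}(\lambda\varepsilon)^{t+2}\,\nu_t\,\mathbb E\big[1-\eta_{CR}(z_{t+2})\big].$$

If all $\nu_t\ge0$, this is nonnegative and (2.4) holds in every passive hospital.

If some $\nu_t<0$, take a deterministic path $z_0\to\dots\to z_{t+3}$ whose last state is absorbing. Set $\eta_{CR}=0$ at $z_{t+2}$ and $\eta_{CR}=1$ elsewhere. Then $c_{n-1}(z_0)<c_n(z_0)$, and any $\sigma(z_0)$ strictly between these values violates (2.4). ∎

## Appendix D. Proof of Lemma 5.1.

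**Monotonicity in the occupancy.** For fixed matrices, one more occupied bed adds an independent Bernoulli variable to $Y$. It also shrinks the family of feasible sets $S$. Hence the operator in (5.1) preserves the class of functions that are nonincreasing in $k$, and $V$, $\widehat V$ and $Q$ are nonincreasing in their first argument.

For $0\le k\le C$, put
$$\delta(k,\boldsymbol i)=\widehat V(k,\boldsymbol i)-\widehat V(k+1,\boldsymbol i)\ge0,\qquad\delta^*=\max_{k,\boldsymbol i}\delta(k,\boldsymbol i).$$
Then $\delta(C,\boldsymbol i)=\kappa$, and the same coupling gives
$$Q(k,\boldsymbol i)-Q(k+1,\boldsymbol i)\le\lambda\delta^*\qquad(k<C).\tag{D.1}$$

**The hospital seen by patient $\ell$.** Take $z=(k,\boldsymbol i_{-\ell})$. An action is a feasible set $S$ of other patients. A scenario is the list of their matrices, or the common matrix in the coupled model. With $X$ and $Y$ computed without patient $\ell$, let
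$$\rho_\omega=s|S|+r_W\cdot(\text{number of other patients kept})+\lambda\,\mathbb E\big[X-\kappa(Y-C)^+\big],$$
and let $P_\omega$ be the law of $(\min\{Y,C\},\boldsymbol i'_{-\ell})$. Then $J(z)=V(k,\boldsymbol i_{-\ell},0)$ solves (2.2).

Recovery and death use no bed, so $\eta_{RL}=r_{RL}$ and $\eta_D=r_D$. A crash adds one to $Y$, and $\widehat V(Y,\boldsymbol i')-\widehat V(Y+1,\boldsymbol i')=\delta(\min\{Y,C\},\boldsymbol i')$. Hence
$$\eta_{CR}(z)=r_{CR}-\delta(k,\boldsymbol i_{-\ell},0)\in[r_{CR}-\delta^*,\,r_{CR}].$$

Define $J(z)+\sigma(z)$ as the best value in (5.1) over sets containing $\ell$, or $-\infty$ if there is none. This value does not depend on the score of $\ell$. Removing $\ell$ from such a set gives a feasible action of the system without $\ell$. That action earns $s$ less and occupies one bed fewer, so $\sigma(z)\le s$.

With these definitions, (5.1) is equation (2.3), and
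$$G_j(z,S)=s|S|+Q(k+|S|,\boldsymbol i^S_{-\ell},j),\qquad j\in[n]_0.$$
Theorem 3.3 with $S=\emptyset$ gives (5.3) for the intervals (5.2) with $\delta^*$ in place of $\beta$. In the model without beds, $\delta^*=0$ and the proof is complete.

**The bound $\delta^*\le\beta$.** Let $k<C$, and let $S$ be optimal at $(k,\boldsymbol i)$. If $S$ is feasible at $(k+1,\boldsymbol i)$, then $\delta(k,\boldsymbol i)\le\lambda\delta^*$ by (D.1).

Otherwise $|S|=C-k\ge1$, and $S\setminus\{\ell\}$ is feasible at $(k+1,\boldsymbol i)$ for any $\ell\in S$. By the previous step and Lemma 3.2,
$$\delta(k,\boldsymbol i)\le s+Q(C,\boldsymbol i^S)-Q(C,\boldsymbol i^{S\setminus\{\ell\}})\le s-\underline c,$$
where $\underline c$ is computed with $a_{CR}=r_{CR}-\delta^*$.

Therefore $\delta^*\le\max\{\kappa,\lambda\delta^*,s-\underline c\}$. If $\delta^*\le\kappa$, then $\delta^*\le\beta$. Otherwise $\delta^*>\lambda\delta^*$, so $\delta^*\le s-\underline c$. This means that, for some $i$ and $\boldsymbol T$,
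$$\delta^*\big(1-\lambda q_i(\boldsymbol T)-\lambda T_{i,CR}\big)\le s\big(1-\lambda q_i(\boldsymbol T)\big)-r_W-\lambda\,out_i(\boldsymbol T).$$
The coefficient of $\delta^*$ is at least $1-\lambda>0$, so again $\delta^*\le\beta$.

The hospital thus has its net values in the intervals (5.2). A second application of Theorem 3.3 gives (5.3) for these intervals. ∎
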